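# Distribution Tail of Recursive Identification of Binary-Valued Systems Without Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ke, Wang, Zhao and Zhang proved that their projection-free algorithm for binary-valued systems has an error tail $O(\exp(-mk^{1-\varepsilon}))$ for every $\varepsilon>0$. This paper asks what the tail actually is. Writing it as $\exp(-k\exp(-\Lambda_k))$, we prove that $\Lambda_k$ has the order of the farthest distance the estimate can reach in $k$ steps. Consequently, the tail is never exponential in $k$. Under Gaussian noise, $\Lambda_k$ has order $\sqrt{\ln\ln k}$ for periodic inputs, $(\ln k)^{1/3}$ for equidistributed inputs, and $\sqrt{\ln k}$ for the worst persistently exciting inputs. Leading constants are obtained for equidistributed and for random inputs. In the equidistributed case, the constant is determined by the Mañé critical value of an explicit Hamiltonian on the sphere.

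## I. Introduction

A binary sensor reports only which side of a threshold a signal lies on. Identification from such sensors has been studied extensively since [2]. Recursive methods often project the estimate onto a known compact set containing the parameter [3].

Ke, Wang, Zhao and Zhang [1] removed the projection. Their analysis rests on the bound $O(\exp(-mk^{1-\varepsilon}))$ for the probability of an error of fixed size after time $k$ [1, Theorem 2]. Later projection-free algorithms [4], [5] come with moment bounds, almost sure rates and asymptotic efficiency. To our knowledge, the tail bound of [1] has been neither improved nor matched by a lower bound.

Tails of the scalar Robbins–Monro process were studied in [6], [7]. The idea that a bounded drift corrects early errors slowly, and so thickens the tail, belongs to that classical line of work. For stochastic gradient descent, large deviation bounds of speed $k$ are known under strong convexity [8]. Bounds of speed $k/\ln k$ are known for gradient norms in non-convex problems [9]. These results do not determine the tail in [1]. There, the restoring drift is bounded, but the outward push of bad observations also fades with distance, at a rate that depends on the geometry of the regressors.

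This paper determines that tail. The main contributions are the following.

i) Under the assumptions of [1], the tail equals $\exp(-k\exp(-\Lambda_k))$, where $\Lambda_k$ is comparable to the radius of the reachable set. Thus $k^{1-\varepsilon}$ can always be improved to $k\exp(-K\sqrt{\ln k})$, but never to $k$.

ii) The smallest and largest possible orders of $\Lambda_k$ are found for every noise distribution. Intermediate orders $(\ln k)^{1/(2+\alpha)}$ are determined by the concentration of regressors near hyperplanes. The input simulated in [1] gives $(\ln k)^{2/5}$.

iii) The leading constant of $\Lambda_k$ is found for equidistributed and for i.i.d. regressors. For i.i.d. regressors with a regular density, the exponent of $\ln k$ is $1/3$ conditionally on the inputs and $1/2$ unconditionally.

Section II formulates the problem and Section III introduces the reachable set. Section IV proves the main results, Section V gives examples, and Section VI concludes.

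### Notation

$\mathbb S$ is the unit sphere of $\mathbb R^n$, and $e$ always denotes a unit vector. We write $x^\pm=\max\{\pm x,0\}$. The positive constants $c,K$ may change from line to line. They do not depend on time indices or on the observations. The relation $a_k\asymp b_k$ means $cb_k\le a_k\le Kb_k$ for large $k$, and $a_k\sim b_k$ means $a_k/b_k\to1$.

## II. Problem formulation

The system and the algorithm of [1] are

$$y_k=\phi_k^\top\theta+d_k,\qquad s_k=I_{\{y_k\le C\}},\tag{1}$$

$$\hat\theta_k=\hat\theta_{k-1}+\frac{\beta\phi_k}{k}\Big(F(C-\phi_k^\top\hat\theta_{k-1})-s_k\Big),\qquad k>k_0.\tag{2}$$

Here $\beta>0$ and $\hat\theta_{k_0}\in\mathbb R^n$ are fixed, and $F$ is the noise distribution function. The regressors satisfy $\|\phi_k\|\le M$ and are deterministic unless stated otherwise. Put $\tilde\theta_k=\hat\theta_k-\theta$.

**Assumption 1** (in force throughout). The $d_k$ are i.i.d. with mean zero and variance $\sigma^2<\infty$. Their density $f$ is bounded, and is bounded away from zero on bounded sets.

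**Assumption 2.** There are $N$ and $\delta>0$ with $\frac1N\sum_{i=k}^{k+N-1}\phi_i\phi_i^\top\ge\delta I_n$ for all $k$.

These are the assumptions of [1]. Assumption 2 implies

$$\max_{k<i\le k+N}|\phi_i^\top x|\ge\sqrt\delta\,\|x\|\quad\text{for all }k,x.\tag{3}$$

Fix $r>0$. The goal is to determine the *tail deficit* $\Lambda_k$, defined by

$$\mathbb P\Big\{\sup_{j\ge k}\|\tilde\theta_j\|\ge r\Big\}=\exp\big(-k\exp(-\Lambda_k)\big).$$

*Remark 1.* The bound of [1] says that $\Lambda_k\le o(\ln k)$. An exponential tail would mean that $\Lambda_k$ is bounded above. Our lower bounds are proved for the smaller event $\{\|\tilde\theta_k\|\ge r\}$, so every theorem below also holds for that event.

## III. Reachable set

This section introduces the deterministic quantity that controls the tail.

Let $\mathcal R_k$ be the set of values of $\hat\theta_k$ over all binary observation sequences, and let $R_k=\max_{z\in\mathcal R_k}\|z\|$. Neither depends on $\theta$. The largest push that one observation can give in direction $v$, at the point $z$, is

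$$\begin{aligned}J(\phi,z,v)&=\max_{s\in\{0,1\}}\phi^\top v\,\big(F(C-\phi^\top z)-s\big)\\&=(\phi^\top v)^+F(C-\phi^\top z)+(\phi^\top v)^-\big(1-F(C-\phi^\top z)\big).\end{aligned}\tag{4}$$

The maximum is attained at $s=I_{\{\phi^\top v\le0\}}$.

Put $\chi_t(u)=u\,(F(t-u)-I_{\{u\le0\}})$. Then

$$0\le\chi_t(u)\le\mathbb E\big[|d_1-t|\,I_{\{|d_1-t|\ge|u|\}}\big],\qquad\int_{\mathbb R}\chi_t(u)\,du=\frac{\sigma^2+t^2}{2}.\tag{5}$$

The function $\chi=\chi_C$ is continuous and vanishes at infinity. Let $\chi^*>0$ be its maximum.

**Lemma 1.** The following hold, (a) and (b) for every observation sequence.

(a) $\|\hat\theta_k-\hat\theta_l\|\le\beta M\ln(k/l)$ for $k\ge l>k_0$.

(b) $\|\hat\theta_k\|^2\le\|\hat\theta_{k-1}\|^2+\frac{2\beta}{k}\chi(\phi_k^\top\hat\theta_{k-1})+\frac{\beta^2M^2}{k^2}$. Hence $\|\hat\theta_k\|^2\le2\beta\chi^*\ln k+K$.

(c) $R_k$ is non-decreasing. For some $p>0$, each point of $\mathcal R_k$ has probability at least $p^k$.

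*Proof.* Parts (a) and (b) follow from (2) and $J(\phi,z,z)=\chi(\phi^\top z)$. The choice $s_k=I_{\{\phi_k^\top\hat\theta_{k-1}\le0\}}$ does not decrease the norm. Finally, the $s_k$ are independent, with means bounded away from $0$ and $1$. ∎

The order $\sqrt{\ln k}$ in (b) is due to [1, Corollary A.1].

To describe the return from far away, set $V(x)=\sqrt{1+\|x\|^2}$ and

$$q(\phi,x)=\frac{\phi^\top x}{V(x)}\Big(F(C-\phi^\top\theta)-F(C-\phi^\top\theta-\phi^\top x)\Big)\ge0.$$

Let $q_j=q(\phi_j,\tilde\theta_{j-1})$. For i.i.d. regressors with law $\mu$, independent of the noise, let instead $q_j=\int q(\phi,\tilde\theta_{j-1})\,d\mu(\phi)$. Call $v>0$ a *return speed outside $A$* if

$$\sum_{j=l+1}^m\frac{\beta q_j}{j}\ge v\ln\frac ml-o(1)\quad\text{whenever }\|\tilde\theta_j\|\ge A\text{ for all }l\le j<m.$$

The term $o(1)$ must be deterministic and depend only on $l$.

**Lemma 2.** Suppose there is a return speed outside every $A>0$, and let $v$ be one for some $A$. Suppose $\|\hat\theta_j\|\le\bar R_k$ for all $j\le k$, where $\bar R_k=o(\ln k)$ is deterministic. Then $\Lambda_k\le\bar R_k/v+K$.

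Lemmas 2–6 are proved in the Appendix.

## IV. Distribution tail

### A. Tail under uniform persistent excitations

This subsection reduces the tail to $R_k$. Let $\bar F(b)=\mathbb P\{|d_1-C|\ge b\}$, and let $b_k$ be the unique solution of

$$b_k=\bar F(b_k)\ln k.$$

Since $\bar F$ is positive everywhere, $b_k\to\infty$.

**Theorem 1.** Under Assumption 2, for large $k$,

$$\Lambda_k\asymp R_k\qquad\text{and}\qquad cb_k\le R_k\le K\sqrt{\ln k}.$$

In particular, $\Lambda_k\to\infty$ for every $\theta$, $\beta$ and $r$.

*Proof.* The upper bound on $R_k$ is Lemma 1(b). For the lower bound, fix $e$, and let $\hat\theta_j^{\pm}$ be the two trajectories generated by $s_j=I_{\{\pm\phi_j^\top e\le0\}}$. By (4) and (3),

$$2R_k\ge e^\top(\hat\theta_k^+-\hat\theta_k^-)\ge\bar F(MR_k)\sum_{j=k_0+1}^k\frac{\beta|\phi_j^\top e|}{j}\ge c\bar F(MR_k)\ln k.$$

Either $MR_k>b_k$, or the right side is at least $cb_k$. Thus $R_k\ge cb_k$.

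Next we find return speeds. Let $\|\tilde\theta_j\|\ge A$ with $j$ large. By (3) and Lemma 1(a), some $i\in(j,j+N]$ satisfies

$$|\phi_i^\top\tilde\theta_{i-1}|\ge\tfrac12\sqrt\delta\,\|\tilde\theta_j\|,\qquad V(\tilde\theta_{i-1})\le2V(\tilde\theta_j).$$

By Assumption 1, $q_i\ge c_A$ for a constant $c_A>0$. Summing over blocks of length $N$ shows that $\beta c_A/N$ is a return speed outside $A$. Lemma 2 gives $\Lambda_k\le KR_k$.

Finally, take $l=\lceil k\exp(-R_k/(4\beta M))\rceil$, which tends to infinity. By Lemma 1(a), $R_l\ge3R_k/4$. With probability at least $p^l$ we have $\|\hat\theta_l\|=R_l$. On this event, whatever the later observations are,

$$\|\hat\theta_k\|\ge R_k/2\ge\|\theta\|+r$$

for large $k$. Therefore $\Lambda_k\ge\ln(k/l)-K\ge cR_k$. ∎

### B. The two extreme orders

This subsection shows that both bounds in Theorem 1 are attained, in every dimension and for every noise distribution.

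**Theorem 2.**

(a) If Assumption 2 holds and $\phi_k$ takes finitely many values, then $\Lambda_k\asymp b_k$.

(b) Let $u_k=1$ for $k\equiv0\pmod{2n}$, let $u_k=(\ln(k+2))^{-1/2}$ for $k\equiv n\pmod{2n}$, and let $u_k=0$ otherwise. Then $\phi_k=(u_k,\dots,u_{k-n+1})^\top$ satisfies Assumption 2, and $\Lambda_k\asymp\sqrt{\ln k}$.

*Proof.* (a) By Theorem 1 it suffices to show $R_k\le Kb_k$. Let $\Phi$ be the set of regressor values. Let $\mathcal T$ consist of $\mathbb R^n$ and all intersections of the subspaces $\phi^\perp$, $\phi\in\Phi$. Write $\Pi_T$ for the orthogonal projection onto $T$.

Let $m_0$ be the least nonzero value of $\|\Pi_T\phi\|$ over $T\in\mathcal T$ and $\phi\in\Phi$. Put $\varepsilon=(m_0/(4M))^2$ and

$$W(z)=\max_{T\in\mathcal T}\,(1+\varepsilon^{\dim T})^{1/2}\|\Pi_Tz\|.$$

Then $\|z\|\le W(z)\le2\|z\|$.

Suppose $T$ attains the maximum at $z\ne0$. Put $m=\dim T$ and $w=\Pi_Tz$, and let $\phi\in\Phi$. Comparison of $T$ with $\mathbb R^n$ gives $\|z\|^2\le(1+\varepsilon^m)\|w\|^2$, so

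$$|\phi^\top(z-w)|\le M\varepsilon^{m/2}\|w\|.$$

If $\Pi_T\phi\ne0$, comparison of $T$ with $T\cap\phi^\perp$ gives

$$(1+\varepsilon^{m-1})\Big(\|w\|^2-\frac{(\phi^\top w)^2}{\|\Pi_T\phi\|^2}\Big)\le(1+\varepsilon^m)\|w\|^2.$$

In that case $(\phi^\top w)^2\ge\frac14m_0^2\varepsilon^{m-1}\|w\|^2=4M^2\varepsilon^m\|w\|^2$. Hence either $\phi^\top w=0$, or $\phi^\top z$ has the sign of $\phi^\top w$ and $|\phi^\top z|\ge c\|z\|$.

Apply this to $z=\hat\theta_j$ and $\phi=\phi_j$, at a time $j\le k$ with $\|\hat\theta_j\|\ge K_1b_k$. For a large constant $K_1$, either $\phi_j^\top w=0$, or $\phi_j^\top\hat\theta_{j-1}$ has the sign of $\phi_j^\top w$ and modulus at least $b_k$. The vector $(1+\varepsilon^m)^{1/2}w/\|w\|$ is a subgradient of $W$ at $\hat\theta_j$. Thus, in both cases,

$$W(\hat\theta_j)-W(\hat\theta_{j-1})\le\frac{2\beta}{j}J\Big(\phi_j,\hat\theta_{j-1},\frac{w}{\|w\|}\Big)\le\frac{2\beta M\bar F(b_k)}{j}.$$

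Summing from the last visit to the ball of radius $K_1b_k$ gives $W(\hat\theta_k)\le Kb_k+K\bar F(b_k)\ln k\le Kb_k$.

(b) Any $2n$ consecutive regressors include all coordinate vectors, so Assumption 2 holds. Take $s_j\equiv0$. The first coordinate of $\hat\theta_j$ then never decreases. For $j\equiv n\pmod{2n}$, Lemma 1(b) gives $|\phi_j^\top\hat\theta_{j-1}|\le K$, so this coordinate increases by at least $c/(j\sqrt{\ln(j+2)})$. Hence $R_k\ge c\sqrt{\ln k}$, and Theorem 1 applies. ∎

*Remark 2.* The order of $b_k$ is $\sqrt{\ln\ln k}$ for Gaussian noise and $\ln\ln k$ for Laplace or logistic noise. For Student noise with $\nu>2$ degrees of freedom it is $(\ln k)^{1/(\nu+1)}$.

*Remark 3.* The bound $R_k\le Kb_k$ is a smooth relative of the perceptron cycling theorem [10]. Norms adapted to a family of hyperplanes also occur in the Skorokhod problem [11]. For logistic gradient descent with fixed separable labels, the norm grows logarithmically in training time on finite data [12], and cube-root scaling has been reported for continuous data [13]. Here training time corresponds to $\ln k$, and the maximum is taken over all label sequences.

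### C. Intermediate orders

This subsection treats regressors that accumulate near hyperplanes. Let $\mu_k$ be the empirical distribution of $\phi_1,\dots,\phi_k$.

**Assumption 3.** There are $\alpha\in(0,1]$, $K_0\ge1$ and $e_*\in\mathbb S$ such that, for all large $k$, all $e\in\mathbb S$ and all $\varepsilon\in[1/\ln k,1]$,

$$\mu_k\{|\phi^\top e|\le\varepsilon\}\le K_0\varepsilon^\alpha,\qquad\mu_k\{|\phi^\top e_*|\le\varepsilon\}\ge\varepsilon^\alpha/K_0.$$

The first inequality is automatic for $\varepsilon>1$.

**Theorem 3.** Under Assumptions 2 and 3, $\Lambda_k\asymp(\ln k)^{1/(2+\alpha)}$.

*Proof.* By Theorem 1 it suffices to estimate $R_k$. Since $R_k\to\infty$ and $R_k\le K\sqrt{\ln k}$, all widths $\varepsilon$ used below are admissible in Assumption 3. Put $L=\lceil2K_0^2\rceil$ and $B=1+\beta M^2\ln L$. By Lemma 1(a),

$$|\phi_j^\top(\hat\theta_{j-1}-\hat\theta_l)|\le B-1,\qquad l<j\le Ll.\tag{6}$$

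*Upper bound.* Fix an observation sequence and a large $l$ with $\lambda=\|\hat\theta_l\|\ge1$. Let $X$ have the law of $|d_1-C|$. By (5) and (6),

$$\sum_{j=l+1}^{Ll}\frac{\chi(\phi_j^\top\hat\theta_{j-1})}{j}\le L\,\mathbb E\Big[X\mu_{Ll}\{|\phi^\top\hat\theta_l|\le X+B\}\Big]\le\frac{LK_0\,\mathbb E[X(X+B)^\alpha]}{\lambda^\alpha}.$$

The last expectation is finite because $\alpha\le1$. Lemma 1(b) gives $\|\hat\theta_{Ll}\|^2\le\lambda^2+K\lambda^{-\alpha}$, and so

$$\|\hat\theta_{Ll}\|^{2+\alpha}\le\|\hat\theta_l\|^{2+\alpha}+K.$$

By Lemma 1(a) this also holds when $\lambda<1$. Iterating gives $R_k^{2+\alpha}\le K\ln k$.

*Lower bound.* Put $A=2R_k$ and $z=Ae_*$. Run (2) on data generated by the parameter $z$, which the algorithm cannot reach by time $k$. Define

$$D_j=\phi_j^\top(\hat\theta_{j-1}-z)\big(F(C-\phi_j^\top z)-F(C-\phi_j^\top\hat\theta_{j-1})\big)\ge0.$$

Expanding $\|\hat\theta_j-z\|^2$, taking expectations and summing gives

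$$\sum_{j=k_0+1}^k\frac{\mathbb ED_j}{j}\le KA^2.\tag{7}$$

Consider a window $(l,Ll]\subset(\sqrt k,k]$ and put $B'=2B(2L)^{1/\alpha}$. The number of its indices with $|\phi_j^\top z|\le B'$ is at least

$$(L/K_0-K_0)\,l\,(B'/A)^\alpha\ge2K_0Ll\,(2B/A)^\alpha.$$

Since $\|\hat\theta_l-z\|\ge A/2$, at most $K_0Ll(2B/A)^\alpha$ indices satisfy $|\phi_j^\top(\hat\theta_l-z)|\le B$. By (6), at least $clA^{-\alpha}$ indices therefore satisfy both

$$|\phi_j^\top z|\le B'\quad\text{and}\quad|\phi_j^\top(\hat\theta_{j-1}-z)|\ge1.$$

Each of them has $D_j\ge\inf_{|t-C|\le B'+1}f(t)>0$. There are at least $c\ln k$ disjoint windows, so (7) gives $cA^{-\alpha}\ln k\le KA^2$. ∎

### D. Leading constant for equidistributed inputs

This subsection replaces orders by asymptotic equivalence. Assumption 2 is not needed.

**Assumption 4.** We have $n\ge2$, and there is a probability measure $\mu$ with the following properties.

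i) For some $\tau\in(0,1]$, every 1-Lipschitz function $\varphi$ satisfies $|\int\varphi\,d\mu_k-\int\varphi\,d\mu|\le Kk^{-\tau}$.

ii) For each $e\in\mathbb S$ there is a finite measure $\mu^e$ on $e^\perp$, whose support spans $e^\perp$, such that for every continuous compactly supported $\varphi$,

$$\lim_{\lambda\to\infty}\lambda\int\varphi(\phi,\lambda\phi^\top e)\,d\mu(\phi)=\iint\varphi(w,u)\,du\,d\mu^e(w)\quad\text{uniformly in }e.$$

Thus $\mu^e$ is the slice of $\mu$ along $e^\perp$. Section V verifies the assumption for sinusoidal and i.i.d. inputs. The uniform convergence implies that $e\mapsto\mu^e$ is weakly continuous and that

$$\mu\{|\phi^\top e|\le\varepsilon\}\le K\varepsilon.\tag{8}$$

Put $\bar J(z,v)=\int J(\phi,z,v)\,d\mu(\phi)$. Define

$$g=\min_{e\in\mathbb S}\bar J(\theta,e),$$

and let $e_0$ be a minimizer. For $y,v\in e^\perp$ define

$$H(e,y)=\int\big(\sigma^2+(C-w^\top y)^2\big)\,d\mu^e(w),\qquad\ell(e,v)=\min_{y\perp e}\big(H(e,y)+v^\top y\big).$$

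The function $H$ is quadratic in $y$ with continuous coefficients. By compactness, it is comparable to $1+\|y\|^2$. In particular, $\ell$ is continuous. Finally, let

$$\kappa=\inf_{h\in C^\infty(\mathbb S)}\ \max_{e\in\mathbb S}H(e,\nabla h(e)).$$

This is the Mañé critical value of $H$ [14]. Both $g$ and $\kappa$ are positive.

**Theorem 4.** Under Assumption 4,

$$R_k\sim\Big(\frac32\beta\kappa\ln k\Big)^{1/3},\qquad\Lambda_k\sim\frac1{\beta g}\Big(\frac32\beta\kappa\ln k\Big)^{1/3}.$$

*Remark 4.* Observations that push the estimate outward also turn it, and its direction changes on a shorter time scale than its length. Escaping as fast as possible is therefore a long-run average control problem on $\mathbb S$, and $\kappa$ is its value. The noise enters $\kappa$ only through $\sigma^2$. If $C=0$, or if $\mu$ is symmetric under $\phi\mapsto-\phi$, then $H(e,y)\ge H(e,0)$, and so

$$\kappa=(\sigma^2+C^2)\max_{e\in\mathbb S}\mu^e(e^\perp).\tag{9}$$

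The proof uses four lemmas.

**Lemma 3.** Let Assumption 4 i) hold and fix $A$. Suppose that, for $j\ge l$, we have $\|z_j\|+\|v_j\|\le A\ln j$ and $\|z_{j+1}-z_j\|+\|v_{j+1}-v_j\|\le A(\ln j)/j$. Then, uniformly over such sequences and over $m>l$,

$$\sum_{j=l+1}^m\frac{J(\phi_j,z_{j-1},v_{j-1})-\bar J(z_{j-1},v_{j-1})}{j}=O(l^{-\tau/3}).$$

**Lemma 4.** Let the support of $\mu$ span $\mathbb R^n$. Let the regressors either satisfy Assumption 4 i), or be i.i.d. with law $\mu$ and independent of the noise. Let $R_k^*$ be a positive multiple of $(\ln k)^{1/3}$ or of $(\ln k)^{1/2}$. Suppose that

i) $\|\hat\theta_k\|\le(1+o(1))R_k^*$, with a deterministic $o(1)$;

ii) for each $\varepsilon>0$, $\mathbb P\{e_0^\top\hat\theta_k\ge(1-\varepsilon)R_k^*\}\ge\exp(-Kk\ln k)$ for large $k$.

Then $\Lambda_k\sim R_k^*/(\beta g)$.

**Lemma 5.** Let Assumption 4 ii) hold and fix $A$. As $\lambda\to\infty$, the following hold uniformly in $e\in\mathbb S$ and $y,v\perp e$.

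(a) For $\|y\|\le A$, we have $2\lambda^2\bar J(\lambda e+y,e)\to H(e,y)$.

(b) For $\|y\|\le A\lambda$ and $\|v\|\le A$, we have $2\lambda^2\bar J(\lambda e+y,e)+v^\top y\ge\ell(e,v)-o(1)$.

**Lemma 6.** For every $\kappa'<\kappa$ there is a smooth closed curve $\gamma$ in $\mathbb S$ along which the time average of $\ell(\gamma,\dot\gamma)$ exceeds $\kappa'$.

*Proof of Theorem 4.*

*Step 1: upper bound on $R_k$.* Fix $\varepsilon>0$ and $h$ with $H(e,\nabla h(e))\le\kappa+\varepsilon$ on $\mathbb S$. Let $U$ be smooth on $\mathbb R^n$ with

$$U(z)=\|z\|-h(z/\|z\|)\quad\text{for }\|z\|\ge1.$$

For $e=z/\|z\|$ we have $\nabla U(z)=e-\nabla h(e)/\|z\|$. Equivalently, $z=\|z\|\nabla U(z)+\nabla h(e)$.

Put $e'=\nabla U(z)/\|\nabla U(z)\|$, and write $z=\lambda e'+y$ with $y\perp e'$. As $\|z\|\to\infty$,

$$e'-e\to0,\qquad y-\nabla h(e)\to0,\qquad\lambda/U(z)\to1,\qquad\|\nabla U(z)\|\to1.$$

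Since $\bar J$ is positively homogeneous in its second argument, Lemma 5(a) gives, outside a fixed ball,

$$\bar J\big(z,\nabla(U^3)(z)\big)\le\tfrac32(\kappa+2\varepsilon).$$

The Hessian of $U^3$ is $O(1+\|z\|)$. By Lemma 1(b), every observation sequence therefore satisfies

$$U^3(\hat\theta_j)-U^3(\hat\theta_{j-1})\le\frac\beta jJ\big(\phi_j,\hat\theta_{j-1},\nabla(U^3)(\hat\theta_{j-1})\big)+O(j^{-2}\ln j).$$

By Lemma 1, the sequences $z_j=\hat\theta_j$ and $v_j=\nabla(U^3)(\hat\theta_j)$ satisfy the hypotheses of Lemma 3. Summing from the last visit to the fixed ball, enlarged to contain $\hat\theta_{k_0}$, gives

$$U^3(\hat\theta_k)\le\tfrac32\beta(\kappa+2\varepsilon)\ln k+K.$$

Hence $R_k\le(1+o(1))(\frac32\beta\kappa\ln k)^{1/3}$.

*Step 2: reaching this radius in direction $e_0$.* Fix $\kappa',\varepsilon>0$ with $\kappa'+2\varepsilon<\kappa$. Take the closed curve given by Lemma 6 for $\kappa'+2\varepsilon$. Since $\mathbb S$ is connected, there is a smooth $\gamma:(-\infty,0]\to\mathbb S$ that follows this curve periodically on $(-\infty,-1]$ and ends at $\gamma(0)=e_0$. Then

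$$\int_t^{t'}\ell(\gamma,\dot\gamma)\ge(\kappa'+2\varepsilon)(t'-t)-K,\qquad t\le t'\le0.\tag{10}$$

Given $k$, define for $j\le k$

$$\lambda_j=\big(\tfrac32\beta\kappa'\ln j\big)^{1/3},\qquad t_j=\frac{\lambda_j-\lambda_k}{\kappa'},\qquad\gamma_j=\gamma(t_j),\qquad\dot\gamma_j=\dot\gamma(t_j).$$

Then

$$\Delta_j:=t_j-t_{j-1}=\frac{\beta}{2j\lambda_{j-1}^2}+O(j^{-2}).$$

After a large fixed time $j_0$, choose $s_j=I_{\{\phi_j^\top\gamma_{j-1}\le0\}}$. Write $\hat\theta_j=a_j\gamma_j+w_j$ with $w_j\perp\gamma_j$. By Step 1, $\|w_j\|\le K\lambda_j$. Taylor expansion and $\dot\gamma\perp\gamma$ give

$$a_j-a_{j-1}=\frac\beta jJ(\phi_j,\hat\theta_{j-1},\gamma_{j-1})+\Delta_j\,\dot\gamma_{j-1}^\top w_{j-1}+O(j^{-2}\ln j).\tag{11}$$

By (4), $\bar J(ae+y,e)$ is non-increasing in $a\in\mathbb R$. Thus, if $j>j_0$ and $a_{j-1}\le\lambda_{j-1}$, Lemma 5(b) gives

$$\frac\beta j\bar J(\hat\theta_{j-1},\gamma_{j-1})+\Delta_j\,\dot\gamma_{j-1}^\top w_{j-1}\ge\Delta_j\big(\ell(\gamma_{j-1},\dot\gamma_{j-1})-\varepsilon\big)-O(j^{-2}\ln j).\tag{12}$$

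We claim that $a_k\ge\lambda_k-K$. We may assume $a_k\le\lambda_k$. Let $m\ge j_0$ be the least index such that $a_j\le\lambda_j$ for all $j\in[m,k]$. Either $m=j_0$ or $a_{m-1}>\lambda_{m-1}$, so $a_m\ge\lambda_m-K$.

Sum (11) over $(m,k]$, replace $J$ by $\bar J$ using Lemma 3, and apply (12). The function $\ell(\gamma,\dot\gamma)$ is uniformly continuous. So, for large $j_0$, the resulting Riemann sum differs from its integral by at most $\varepsilon(t_k-t_m)$. By (10),

$$a_k-a_m\ge\kappa'(t_k-t_m)-K=\lambda_k-\lambda_m-K.$$

No constant depends on $k$, so the claim follows.

Now $a_k=e_0^\top\hat\theta_k$, and $\kappa'<\kappa$ is arbitrary. This proves the formula for $R_k$. The chosen observation sequence has probability at least $p^k$, so Lemma 4 gives the formula for $\Lambda_k$. ∎

### E. Leading constant for random inputs

When the probability is also taken over the inputs, unlikely regressors can assist the escape. This changes the exponent.

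**Theorem 5.** Let the $\phi_k$ be bounded, i.i.d. with law $\mu$, and independent of the noise. Suppose that $\mu$ has a density bounded away from zero near the origin. Then

$$\Lambda_k\sim\frac{\sqrt{2\beta\chi^*\ln k}}{\beta g}.$$

*Proof.* We apply Lemma 4 with $R_j^*=\lambda_j=\sqrt{2\beta\chi^*\ln j}$. Condition i) is Lemma 1(b).

Choose $u_*$ with $\chi(u_*)=\chi^*$, and put $s_*=I_{\{u_*\le0\}}$. For a large fixed $j_0$, consider the event

$$\|\phi_j-u_*e_0/\lambda_{j-1}\|\le1/j,\qquad s_j=s_*,\qquad j_0<j\le k.$$

Its probability is at least $\prod_{j_0<j\le k}cj^{-n}\ge\exp(-Kk\ln k)$. On this event, $a_j=e_0^\top\hat\theta_j$ satisfies

$$a_j-a_{j-1}=\frac{\beta u_*}{j\lambda_{j-1}}\Big(F\Big(C-\frac{u_*a_{j-1}}{\lambda_{j-1}}\Big)-s_*\Big)+O(j^{-2}\ln j).$$

The main term is non-increasing in $a_{j-1}$. When $a_{j-1}\le\lambda_{j-1}$, it is therefore at least

$$\frac{\beta\chi^*}{j\lambda_{j-1}}=\lambda_j-\lambda_{j-1}+O(j^{-2}).$$

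Summing from an index $m$ chosen as in Step 2 above gives $a_k\ge\lambda_k-K$. This proves condition ii). ∎

*Remark 5.* For logistic $F$, recursion (2) is stochastic gradient descent for well-specified logistic regression. Theorems 1–5 therefore apply to that algorithm with step-size proportional to $1/k$.

## V. Examples

This section checks the assumptions analytically for three inputs.

**Example 1 (a sinusoid).** Let $u_k=\cos\omega k$ with $0<\omega<\pi$, and let $\phi_k=(u_k,u_{k-1})^\top$. Assumption 2 holds because $\det(\phi_k,\phi_{k+1})=\sin^2\omega$. If $\omega/\pi$ is rational, Theorem 2(a) gives $\Lambda_k\asymp b_k$.

Now let $\omega/\pi$ be irrational and not a Liouville number, which is the case for almost every $\omega$. Let $\mu$ be the law of $(\cos t,\cos(t-\omega))^\top$ with $t$ uniform on $[0,2\pi]$. The sequence $k\omega/(2\pi)$ modulo one has discrepancy $O(k^{-\tau})$ for some $\tau>0$, and Koksma's inequality gives Assumption 4 i) [15, Chapter 2].

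The function $\phi^\top e$ is a sinusoid in $t$ with amplitude $A_e=(1+2e_1e_2\cos\omega)^{1/2}$. Changing variables near its two zeros gives Assumption 4 ii), where $\mu^e$ has two opposite nonzero atoms of mass $1/(2\pi A_e)$. By (9),

$$\Lambda_k\sim\frac1{\beta g}\left(\frac{3\beta(\sigma^2+C^2)\ln k}{2\pi\sqrt{1-|\cos\omega|}}\right)^{1/3}.$$

The order of the tail deficit thus depends on the arithmetic of the input frequency.

**Example 2 (the input simulated in [1]).** In that example the noise is Gaussian, Assumption 2 holds, and

$$\phi_j=v_{j\bmod3}+0.1\sin(\ln(j+1))\,\mathbf 1+O(1/j).$$

Here $\mathbf 1=(1,1)^\top$, $v_0=(-1,1)^\top$, $v_1=(2,-1)^\top$ and $v_2=(1,2)^\top$. We verify Assumption 3 with $\alpha=1/2$. It suffices to treat small $\varepsilon\ge1/\ln k$, and the indices $j\le K/\varepsilon$ are negligible.

No $v_i$ is parallel to $\mathbf 1$. Hence $|\phi_j^\top e|\le\varepsilon$ forces $|\mathbf 1^\top e|\ge c$. For each residue of $j$, it then confines $\sin\ln(j+1)$ to an interval of length $O(\varepsilon)$. This confines $\ln(j+1)$ modulo $2\pi$ to at most two arcs of length $O(\sqrt\varepsilon)$. At most $Kk\sqrt\varepsilon$ indices $j\le k$ qualify.

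Conversely, take $e_*\perp v_0+0.1\cdot\mathbf 1$. Then $|\phi_j^\top e_*|\le\varepsilon$ whenever $3\mid j$ and $\ln(j+1)$ is within $c\sqrt\varepsilon$ of $\pi/2$ modulo $2\pi$. The last complete such interval before $k$ contains at least $ck\sqrt\varepsilon$ of these indices. By Theorem 3,

$$\Lambda_k\asymp(\ln k)^{2/5}.$$

Without the small sinusoidal perturbation, the order would be $\sqrt{\ln\ln k}$.

**Example 3 (i.i.d. regressors).** Let $n\ge2$. Let the regressors be i.i.d. and independent of the noise, with a continuous compactly supported density that is positive at the origin. Assumption 4 ii) holds, with $\mu^e$ given by the restriction of the density to $e^\perp$.

Partition the support into cubes of side $k^{-\tau}$, where $\tau=1/(3n+3)$. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely all cube frequencies are eventually within $k^{-1/3}$ of their means. This gives Assumption 4 i) with error $O(k^{-\tau}+k^{n\tau-1/3})=O(k^{-\tau})$.

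Conditionally on almost every input realization, Theorem 4 therefore gives $\Lambda_k\asymp(\ln k)^{1/3}$. Unconditionally, Theorem 5 gives $\Lambda_k\asymp(\ln k)^{1/2}$.

## VI. Conclusion

The tail of the projection-free algorithm of [1] is governed by early observations that carry the estimate far away. The ability to search the whole space thus rules out an exponential tail. The size of the loss depends on how the regressors accumulate near hyperplanes, which the excitation constants $N$ and $\delta$ do not record.

Two questions remain open. Theorems 2 and 3 give orders but no leading constants. Also, the leading terms in Theorems 4 and 5 do not depend on $r$, and a finer expansion is needed to see that dependence.

## Appendix: Proofs of the lemmas

*Proof of Lemma 2.* The gradient and Hessian of $V$ have norm at most one. Hence

$$V(\tilde\theta_j)\le V(\tilde\theta_{j-1})-\frac{\beta q_j}{j}+\xi_j+\frac{\beta^2M^2}{j^2},$$

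where the $\xi_j$ are martingale differences with $|\xi_j|\le2\beta M/j$.

Put $\eta=\frac15(\sqrt{1+r^2}-\sqrt{1+r^2/4})$. By the maximal Azuma–Hoeffding inequality, the event

$$\sup_{m>l}\Big|\sum_{j=l+1}^m\xi_j\Big|\le\eta$$

has probability at least $1-2\exp(-cl)$. Work on this event, with $l\le k$ large.

Let $A'\in\{A,r/2\}$, and let $v'$ be a return speed outside $A'$, with $v'=v$ for $A$. If $l\le i<m$ and $\|\tilde\theta_j\|\ge A'$ for $i\le j<m$, then

$$V(\tilde\theta_m)\le V(\tilde\theta_i)-v'\ln(m/i)+3\eta.\tag{A.1}$$

Since $V>0$, the first time $m_1\ge l$ with $\|\tilde\theta_{m_1}\|<A$ satisfies $\ln(m_1/l)\le\bar R_k/v+K$. The first time $m_2\ge m_1$ with $\|\tilde\theta_{m_2}\|<r/2$ satisfies $\ln(m_2/m_1)\le K$.

Each later excursion out of the ball of radius $r/2$ starts with $V\le\sqrt{1+r^2/4}+\eta$. By (A.1), it never reaches norm $r$.

Choose $l=\lfloor k\exp(-\bar R_k/v-2K)\rfloor$. Then $l\to\infty$ and $m_2\le k$. The tail is thus at most $2\exp(-cl)$, which proves the lemma. ∎

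*Proof of Lemma 3.* Divide $(l,m]$ into consecutive blocks $(i,i']$ of length $\lceil i^{1-\tau/2}\rceil$, the last possibly shorter. On such a block, $J$ and its Lipschitz constants in all three arguments are $O(\ln^2i)$.

Freezing $z$, $v$ and the weight $1/j$ at the start of the block changes its contribution by $O(i^{-\tau}\ln^3i)$. By Assumption 4 i), applied at $i$ and $i'$, the frozen contribution is $O(i^{-\tau}\ln^2i)$.

The number of blocks starting in $[2^tl,2^{t+1}l)$ is $O((2^tl)^{\tau/2})$. Summing over $t\ge0$ proves the lemma. ∎

*Proof of Lemma 4.* By (4),

$$q(\phi,x)=J(\phi,\theta,\nabla V(x))-J(\phi,\theta+x,\nabla V(x)).$$

The last term equals $\chi_{C-\phi^\top\theta}(\phi^\top x)/V(x)$, which is at most $K/V(x)$ by (5). So $\bar q(x)=\int q(\phi,x)\,d\mu$ satisfies

$$\bar q(x)\ge\frac{g\|x\|-K}{V(x)}.$$

Also, $\bar q$ is continuous and positive for $x\ne0$. Hence $\beta\inf_{\|x\|\ge A}\bar q(x)$ is a return speed outside $A$. This is immediate for i.i.d. regressors, and follows from Lemma 3 for deterministic ones. For large $A$ this speed is at least $(1-\varepsilon)\beta g$. Lemma 2 now gives $\Lambda_k\le(1+o(1))R_k^*/(\beta g)$.

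For the converse, put $Z_j=(\phi_j^\top e_0)^+s_j+(\phi_j^\top e_0)^-(1-s_j)$. Since $0\le F\le1$,

$$e_0^\top\hat\theta_j\ge e_0^\top\hat\theta_{j-1}-\beta Z_j/j.$$

The $Z_j$ are bounded and independent. Their means are $J(\phi_j,\theta,e_0)$ in the deterministic case and $g$ in the i.i.d. case. Using Lemma 3 in the former case, $\sum_{l<j\le k}Z_j/j$ has mean $g\ln(k/l)+O(1)$ and variance $O(1/l)$. So, on an event of probability at least $1/2$ that is independent of the first $l$ steps,

$$e_0^\top\hat\theta_k\ge e_0^\top\hat\theta_l-\beta g\ln(k/l)-K.$$

For $\varepsilon<1/2$, take $l=\lceil k\exp(-(1-2\varepsilon)R_k^*/(\beta g))\rceil$. Then $R_l^*\sim R_k^*$. By ii), with probability at least $\frac12\exp(-Kl\ln l)$,

$$e_0^\top\hat\theta_k\ge(\varepsilon-o(1))R_k^*\ge\|\theta\|+r.$$

Therefore $\Lambda_k\ge(1-2\varepsilon)R_k^*/(\beta g)-\ln\ln k-K$. Since $\ln\ln k=o(R_k^*)$, the lemma follows. ∎

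*Proof of Lemma 5.* By (8) and a finite-net argument, the convergence in Assumption 4 ii) is uniform over bounded equicontinuous families of test functions with a common compact support.

(a) By (4),

$$\lambda^2\bar J(\lambda e+y,e)=\lambda\int\chi_{C-\phi^\top y}(\lambda\phi^\top e)\,d\mu(\phi).$$

Insert a continuous compactly supported cutoff in $u=\lambda\phi^\top e$, with values in $[0,1]$ and equal to one on $[-Q,Q]$. Assumption 4 ii) applies to the truncated integral.

Let $X=|d_1|+|C|+MA$. By (5) and (8), the discarded part is at most

$$\mathbb E\Big[XI_{\{X\ge Q\}}\,\lambda\,\mu\{|\phi^\top e|\le X/\lambda\}\Big]\le K\,\mathbb E\big[X^2I_{\{X\ge Q\}}\big].$$

The same bound holds for the discarded part of the limiting integral, and it tends to zero as $Q\to\infty$. The integral formula in (5) identifies the limit as $H(e,y)/2$.

(b) Let $y\ne0$ and $\hat y=y/\|y\|$. The second moments $\int(w^\top\hat y)^2d\mu^e$ are uniformly bounded below, while the supports and masses of the $\mu^e$ are uniformly bounded. So there is $c_0>0$ with $\mu^e\{|w^\top\hat y|\ge2c_0\}\ge c_0$ for all $e$ and $\hat y$.

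Apply Assumption 4 ii) to continuous minorants of the indicator of

$$E=\big\{\phi:\ |\phi^\top\hat y|\ge c_0,\ \ 1\le\lambda'|\phi^\top e|\le2,\ \ (\phi^\top e)(\phi^\top\hat y)<0\big\}.$$

This gives $\mu(E)\ge c/\lambda'$ for all $\lambda'$ above some $\lambda'_0$, uniformly in $e$ and $\hat y$.

Take $\lambda'=\Gamma\lambda/\|y\|$ with $\Gamma=\max\{2/c_0,A\lambda'_0\}$. On $E$ we have $|\lambda\phi^\top e|\le|\phi^\top y|$, so $\phi^\top(\lambda e+y)$ is zero or has the sign opposite to $\phi^\top e$. By (4), on $E$,

$$J(\phi,\lambda e+y,e)\ge\min\{F(C),1-F(C)\}/\lambda'.$$

Consequently $2\lambda^2\bar J(\lambda e+y,e)\ge c\|y\|^2$ whenever $\|y\|\le A\lambda$.

For $\|y\|$ above a fixed constant, $c\|y\|^2-A\|y\|\ge H(e,0)\ge\ell(e,v)$. For the remaining $y$, use (a) and the definition of $\ell$. ∎

*Proof of Lemma 6.* We use the following result [14, Theorem A]. Let $\mathcal L$ be a smooth Lagrangian on a closed connected manifold, superlinear and with positive definite Hessian in the velocity. Let $\tilde H$ be its Hamiltonian. Then

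$$\inf_{h\in C^\infty}\max_e\tilde H(e,dh(e))=\inf\Big\{b:\int(\mathcal L(\gamma,\dot\gamma)+b)\,dt\ge0\text{ for all absolutely continuous closed }\gamma\Big\}.$$

Choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)\kappa>\kappa'$. Recall that $H$ is comparable to $1+\|y\|^2$. Smoothing the coefficients of $(1-\varepsilon/2)H$ therefore gives a smooth $\tilde H$, quadratic in $y$, with $(1-\varepsilon)H\le\tilde H\le H$. Its Lagrangian satisfies the hypotheses above, and

$$\mathcal L(e,v)=\max_{y\perp e}\big(v^\top y-\tilde H(e,y)\big)\ge-\ell(e,-v).$$

The cited formula gives a closed curve with $\int(\mathcal L+\kappa')\,dt<0$. Since $\mathcal L$ is quadratic and coercive in the velocity, this curve belongs to the Sobolev space $H^1$. Smooth loops are dense among $H^1$ loops and the action is continuous there, so the curve may be taken smooth. Reversing its direction proves the lemma. ∎

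## References

[1] J. Ke, Y. Wang, Y. Zhao and J.-F. Zhang, "Recursive identification of binary-valued systems under uniform persistent excitations," arXiv:2212.01777.

[2] L. Y. Wang, J.-F. Zhang and G. Yin, "System identification using binary sensors," *IEEE Trans. Automat. Control*, vol. 48, 2003.

[3] J. Guo and Y. Zhao, "Recursive projection algorithm on FIR system identification with binary-valued observations," *Automatica*, vol. 49, 2013.

[4] T. Han, Y. Wang and Y. Zhao, "Recursive projection-free identification with binary-valued observations," arXiv:2412.05136.

[5] X. Li, M. Shao, J.-F. Zhang and Y. Zhao, "Asymptotically efficient projection-free recursive identification with binary-valued observations," arXiv:2612.22214.

[6] M. Woodroofe, "Normal approximation and large deviations for the Robbins–Monro process," *Z. Wahrsch. Verw. Gebiete*, vol. 21, pp. 329–338, 1972.

[7] J. Komlós and P. Révész, "On the rate of convergence of the Robbins–Monro method," *Z. Wahrsch. Verw. Gebiete*, vol. 25, pp. 39–47, 1972.

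[8] D. Bajović, D. Jakovetić and S. Kar, "Large deviations rates for stochastic gradient descent with strongly convex functions," arXiv:2211.00969.

[9] A. Armacki, D. Bajović, D. Jakovetić, S. Kar and A. H. Sayed, "Tight long-term tail decay of (clipped) SGD in non-convex optimization," arXiv:2602.05657.

[10] H. D. Block and S. A. Levin, "On the boundedness of an iterative procedure for solving a system of linear inequalities," *Proc. Amer. Math. Soc.*, vol. 26, 1970.

[11] P. Dupuis and H. Ishii, "On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications," *Stochastics Stochastics Rep.*, vol. 35, 1991.

[12] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar and N. Srebro, "The implicit bias of gradient descent on separable data," arXiv:1710.10345.

[13] Y. Liu et al., "Universal one-third time scaling in learning peaked distributions," preprint, 2026.

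[14] G. Contreras, R. Iturriaga, G. P. Paternain and M. Paternain, "Lagrangian graphs, minimizing measures and Mañé's critical values," *Geom. Funct. Anal.*, vol. 8, pp. 788–809, 1998.

[15] L. Kuipers and H. Niederreiter, *Uniform Distribution of Sequences*. Wiley, 1974.
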